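# Lower Bounds for Circulant Preconditioning of Complex Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the conjugate gradient method, in exact arithmetic, for the normal equations of $B_n^{-1}A_nx=B_n^{-1}b$, where $A_n$ is Toeplitz and $B_n$ is circulant. R. Chan and Yeung proved that $O(\alpha\log n+1)$ steps suffice with T. Chan's preconditioner if the generating function is continuous and has no zeros and $\kappa(A_n)=O(n^\alpha)$. We show that for $\alpha>1$ no choice of circulants improves this worst-case bound by more than a factor of order $\log\log n$. There is a continuous zero-free generating function with $\kappa(A_n)\asymp n\log^2n$ for which, for all large $n$, every circulant needs at least $c\log n/\log\log n$ steps on some right hand side. This order is sharp among continuous zero-free functions with $\sum|k||a_k|^2<\infty$ and polynomially growing $\kappa(A_n)$. Without a bound on $\kappa(A_n)$, every circulant can be made to need $cn$ steps when $n$ is a large power of two.

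**Abbreviated Title.** Lower Bounds for Circulant Preconditioning.

**Key Words.** Toeplitz matrix, circulant preconditioner, conjugate gradient method, Loewner matrix, lower bound.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05

## 1 Introduction.

Let $f$ be a continuous $2\pi$-periodic complex-valued function with Fourier coefficients $a_k$, and let $A_n=A_n[f]=(a_{j-k})_{0\le j,k<n}$. Given a nonsingular circulant $B_n$, one can solve $A_nx=b$ by applying the conjugate gradient method to

$$G^*Gx=G^*B_n^{-1}b,\qquad G=B_n^{-1}A_n. \tag{1}$$

A step costs $O(n\log n)$ operations, so the efficiency of the method is decided by the number of steps. Circulant preconditioning goes back to Strang [12]. A standard choice is the circulant $C_n$ nearest to $A_n$ in the Frobenius norm, due to T. Chan [5].

Chan and Yeung [4] proved that if (i) $f$ has no zeros, then the singular values of $C_n^{-1}A_n$ are clustered around one. If also (ii) $\kappa(A_n)=O(n^\alpha)$, they showed that $O(\alpha\log n+1)$ steps reduce $\|G(x-x_j)\|_2$ by any fixed factor. Chan, Potts and Steidl [3] obtained a logarithmic bound for indefinite Hermitian systems under the same condition (ii).

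The logarithm in [4] pays for a few very small singular values. These occur when $f$ has nonzero winding number, see Böttcher and Silbermann [2]. One may ask whether this cost is real, and whether a better circulant avoids it. The experiments in [4] do not decide the matter, since all four ill-conditioned test functions there violate (i). In particular, examples (c) and (d) of [4] are $1+i$ times real functions of mean zero.

The closest negative results that we know of concern the failure of clustering. Yeung and Chan [14] proved such a failure for $C_n$ when $f$ has jumps, and Serra Capizzano and Tyrtyshnikov [11] did so for all circulant-like preconditioners of multilevel matrices. Under (i), however, the singular values do cluster. Moreover, to bound the number of steps for all $B_n$, one must also exclude circulants that produce many very narrow clusters, at arbitrary places and on arbitrary scales.

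We construct zero-free functions for which, for all large $n$, every circulant leaves the residual of some right hand side almost unchanged for

$$c\min\Big\{n,\ \frac{\log\kappa(A_n)}{\log\log\kappa(A_n)}\Big\} \tag{2}$$

steps. Here $c>0$ is an absolute constant. When $n$ is a power of two, the order of $\kappa(A_n)$ can be prescribed freely above $n\log^2n$. For other $n$ it is $n\log^2n$. Our functions are continuous and satisfy $\sum|k||a_k|^2<\infty$. For all zero-free functions with these two properties, $C_n$ attains (2) up to a constant factor.

The proof uses the known facts that a Toeplitz matrix is Cauchy-like in the Fourier basis [7] and that its off-diagonal blocks are then nearly of low rank [1]. The main new ingredient is a volume estimate: very few Loewner matrices have a diagonal scaling whose singular values lie in a few short intervals. We obtain it by computing one differential form in two bases. That computation is adapted from the theory of Calogero–Moser systems, see Kazhdan, Kostant and Sternberg [9] and Gibbons and Hermsen [6].

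The volume estimate is proved in §2 and transferred to Toeplitz matrices in §3. In §4 we derive the lower and upper bounds on the number of steps. Three examples follow in §5, and §6 discusses the scope of the results.

## 2 The Spectra of Scaled Loewner Matrices.

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, and $C$ denotes absolute constants that may differ between occurrences. For positive definite $H$, let $\nu(H,\eta)$ be the least number of closed intervals of length $\eta$ that cover the logarithms of the eigenvalues of $H$. We often use Ostrowski's theorem [8, Theorem 4.5.9]: if $\|S^{\pm1}\|\le e^\epsilon$, then the logarithms of the ordered eigenvalues of $H$ and $S^*HS$ differ by at most $2\epsilon$.

In this section $N\ge100$ and $0<\eta\le1/10$. Fix a real matrix $X=\operatorname{diag}(x_1,\dots,x_N)$ and a real vector $s$ with

$$|x_k|\le N^2,\qquad |x_k-x_l|\ge1\quad(k\ne l),\qquad 1\le s_k\le N. \tag{3}$$

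For $h,t\in\mathbb C^N$ define the complex symmetric matrix $L=L(h,t)$ by

$$L_{kk}=t_k,\qquad L_{kl}=\frac{h_ks_l-s_kh_l}{x_k-x_l}\quad(k\ne l). \tag{4}$$

Thus $XL-LX=hs^T-sh^T$. We work in the open set

$$\mathcal D=\{(h,t):\ \|L-I\|<1/2,\ \max_k|h_k|<N\}\subset\mathbb R^{4N}.$$

Our object is the spectrum of $L^*EL$, where $E$ is an arbitrary positive diagonal matrix. We first reduce to finitely many $E$.

**Lemma 1** *Let $R=(72N/\eta)^2$. There is a set $\mathcal E$ of at most $N^{CN}\eta^{-1.1N}$ diagonal matrices with diagonal entries in $[1,R^N]$ that has the following property. For every point of $\mathcal D$ and every positive diagonal $E$, some $\tilde E\in\mathcal E$ satisfies $\nu(L^*\tilde EL,3\eta)\le\nu(L^*EL,\eta)$.*

**Proof:** The eigenvalues of $L^*EL$ are those of $E^{1/2}ME^{1/2}$, where $M=LL^*$ has its spectrum in $[1/4,9/4]$. Permute the indices so that the entries of $E$ increase. Suppose that two consecutive entries have ratio at least $R$, and split $E=E_1\oplus E_2$ there. With $M_0=M_{11}-M_{12}M_{22}^{-1}M_{21}$, block elimination gives

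$$E^{1/2}ME^{1/2}=S\big(E_1^{1/2}M_0E_1^{1/2}\oplus E_2^{1/2}M_{22}E_2^{1/2}\big)S^*,\qquad 
S=\begin{bmatrix}I&E_1^{1/2}M_{12}M_{22}^{-1}E_2^{-1/2}\\0&I\end{bmatrix}.$$

Here $\|S^{\pm1}\|\le1+9R^{-1/2}$. The spectra of the two middle blocks are separated by a factor of at least $R/9$. Hence no interval of length $3\eta$ meets both logarithmic spectra.

Multiply $E_2$ by the scalar that makes the ratio exactly $R$. This translates the logarithmic spectrum of the second block, and we translate the covering intervals with it. By Ostrowski's theorem, used before and after the change, the intervals still form a cover if we lengthen them by $72R^{-1/2}=\eta/N$.

After fewer than $N$ such changes, all consecutive ratios are at most $R$ and the intervals have length at most $2\eta$. Scale the least entry to $1$, and round the logarithms of all entries down to multiples of $\eta$. Intervals of length $3\eta$ now suffice. The number of possible outcomes is at most $(1+N\eta^{-1}\log R)^N$. □

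Put $K=L^{-1}$, $p=Ks$ and $q=Kh$. We shall measure volume in $\mathcal D$ by means of the real 2-form

$$\omega=2\operatorname{Re}\sum_{k,l}L_{kl}\,dp_k\wedge dq_l .$$

**Lemma 2** *On $\mathcal D$, the density of $|\omega^{2N}|$ with respect to Lebesgue measure is at least $N^{-CN}$.*

**Proof:** We have

$$XK-KX=pq^T-qp^T. \tag{5}$$

Consider a tangent vector with $\|(dp,dq)\|\le1$. By (3) and (5), the off-diagonal entries of $dK$ are bounded by $N^C$. Since $(dK)s=dp$, so are the diagonal entries. Then $dL=-L(dK)L$ and $dh=(dL)q+L\,dq$ are bounded by $N^C$ as well.

Hence the real Jacobian of $(h,t)\mapsto(p,q)$ has modulus at least $N^{-CN}$. In the real coordinates of $(p,q)$, the singular values of the matrix of $\omega$ are twice those of $L$. They are at least one, so the Pfaffian has modulus at least one. □

Fix a positive diagonal $E$ and let $H=L^*EL$. Let $\mathcal D_E$ be the part of $\mathcal D$ where $\det[s,Hs,\dots,H^{N-1}s]\ne0$. This determinant is a polynomial on $\mathbb R^{4N}$, and it is nonzero for $h=0$ and generic $t$. Thus $\mathcal D\setminus\mathcal D_E$ has measure zero.

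On $\mathcal D_E$ the eigenvalues $\lambda_1<\dots<\lambda_N$ of $H$ are simple, and no eigenvector is orthogonal to $s$. We may therefore write $H=V\Lambda V^*$ with $V$ unitary and smooth, normalized so that $V^*s$ has positive entries. Define

$$u=[q,\,-p],\qquad v=[s,\,\bar h],\qquad W=KXL=X+uv^*.$$

Let $\tau_k=(V^*WV)_{kk}$, and let $w_k\in\mathbb C^4$ be the $k$th row of $V^*[u,v]$. For row vectors in $\mathbb C^2\times\mathbb C^2$ we write

$$\langle(y,z),(y',z')\rangle=y(z')^*-z(y')^*.$$

**Lemma 3** *On $\mathcal D_E$ the $\tau_k$ are real, $|\tau_k|\le N^C$, $\|w_k\|\le N^C$, and*

$$|\langle w_k,w_l\rangle|\le N^C|1-\lambda_k/\lambda_l|. \tag{6}$$

*Moreover,*

$$\omega=\sum_k d\tau_k\wedge d\log\lambda_k+\sum_k\omega_k, \tag{7}$$

*where $\omega_k(\partial_1,\partial_2)=-2\operatorname{Re}\langle\partial_1w_k,\partial_2w_k\rangle$ for tangent vectors $\partial_1,\partial_2$.*

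**Proof:** The matrix $Y=KXE^{-1}K^*$ is Hermitian and $W=YH$. So $\tau_k=(V^*YV)_{kk}\lambda_k$ is real, and

$$\langle w_k,w_l\rangle=(V^*(W-W^*)V)_{kl}=(V^*WV)_{kl}(1-\lambda_k/\lambda_l).$$

Since $\|W\|\le3N^2$ and $\|u\|,\|v\|\le N^C$, the bounds follow.

To get (7) we compute the 1-form

$$\vartheta=\operatorname{tr}(Y\,dH)+2\operatorname{Re}\operatorname{tr}(v^*du)$$

in two ways. Substituting $H=L^*EL$ gives

$$\vartheta=2\operatorname{Re}\big[\operatorname{tr}(KX\,dL)+s^Tdq-h^Tdp\big].$$

Write $L_i=\partial_iL$, so that $\partial_ip=-KL_ip$. The matrices $K$ and $L_i$ are symmetric. By transposition and (5), the exterior derivative of $\operatorname{tr}(KX\,dL)$ takes the value

$$\begin{aligned}
-\operatorname{tr}(KL_1KXL_2)+\operatorname{tr}(KL_2KXL_1)&=\operatorname{tr}\big(L_1(XK-KX)L_2K\big)\\
&=(L_1q)^T\partial_2p-(L_2q)^T\partial_1p .
\end{aligned}$$

The other two terms contribute $-(\partial_1h)^T\partial_2p+(\partial_2h)^T\partial_1p$. Since $\partial_ih-L_iq=L\,\partial_iq$, we conclude that $d\vartheta=\omega$.

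Next let $\Omega=(dV)V^*$, which is skew-Hermitian. From $dH=\Omega H-H\Omega+V(d\Lambda)V^*$ and $HY-YH=vu^*-uv^*$ we obtain

$$\operatorname{tr}(Y\,dH)=\sum_k\tau_k\,d\log\lambda_k-2\operatorname{Re}\operatorname{tr}(v^*\Omega u).$$

Also $du=\Omega u+V\,d(V^*u)$. The terms containing $\Omega$ cancel, leaving

$$\vartheta=\sum_k\tau_k\,d\log\lambda_k+2\operatorname{Re}\operatorname{tr}\big((V^*v)^*d(V^*u)\big).$$

The exterior derivative of this expression is the right side of (7). □

If the eigenvalues lie in a few short intervals, then every term of (7) is small in suitable bounded coordinates. By Lemma 2, this can happen only on a set of small volume.

**Theorem 1** *The set of $(h,t)\in\mathcal D$ such that $\nu(L^*EL,\eta)\le N/100$ for some positive diagonal $E$ has measure at most $N^{CN}\eta^{N/2}$.*

**Proof:** Take a point of this set, and replace $E$ by the member of $\mathcal E$ given by Lemma 1. After discarding a null set, we may assume that the point lies in $\mathcal D_E$. The indices $k$ can be partitioned into at most $N/100$ classes so that, within each class, $\log\lambda_k\in[\mu,\mu+4\eta]$ for some $\mu\in\eta\mathbb Z$. The bounds on the entries of $E$ leave at most $N^C\eta^{-2}$ possible values for each $\mu$.

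*Coordinates.* Fix a class, and round its vectors $w_k$ to nearest points of the lattice $\eta(\mathbb Z+i\mathbb Z)^4$. Add to the rounded vectors the four coordinate vectors multiplied by $\eta$. From this collection choose a basis $b_1,\dots,b_4$ of $\mathbb C^4$ whose determinant has maximal modulus.

By Cramer's rule, each member of the collection has coefficients of modulus at most $1$ in this basis. Hence each $w_k$ of the class has coefficients of modulus at most $5$. By Lemma 3,

$$\|b_i\|\le N^C,\qquad|\langle b_i,b_{i'}\rangle|\le N^C\eta. \tag{8}$$

There are at most $N^C\eta^{-32}$ such lattice bases.

Call a *pattern* a choice of $E\in\mathcal E$, of the partition, and, for each class, of $\mu$ and of a lattice basis satisfying (8). The number of patterns is at most

$$N^{CN}\eta^{-1.1N-0.34N}. \tag{9}$$

A pattern defines $10N$ real functions $y_i$ on $\mathcal D_E$. For each $k$, they are $\tau_k/(3N^2)$, $(\log\lambda_k-\mu)/\eta$, and the real and imaginary parts of the four coefficients of $w_k$. The *cell* of the pattern is the set where all $|y_i|\le5$. We have shown that the cells cover our set, up to a null set.

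By (7) and (8), $\omega$ is a combination of the forms $dy_i\wedge dy_{i'}$ with constant coefficients bounded by $N^C\eta$. So $\omega^{2N}$ is a sum of at most $(10N)^{4N}$ terms $dy_{i_1}\wedge\dots\wedge dy_{i_{4N}}$, with coefficients bounded by $(N^C\eta)^{2N}$.

*Multiplicity.* We claim that any value of the map $(y_{i_1},\dots,y_{i_{4N}})$ has at most $N^{CN}$ preimages at which the Jacobian is nonzero. Let $\chi$ be the characteristic polynomial of $H$, and put $\Pi_k=\operatorname{adj}(\lambda_kI-H)/\chi'(\lambda_k)$. Then

$$\chi(\lambda_k)=0,\qquad\tau_k=\operatorname{tr}(\Pi_kW),\qquad w_{k3}\,w_k=s^T\Pi_k[u,v],$$

where $w_{k3}=(V^*s)_k>0$ is the third entry of $w_k$. After clearing the denominators $\chi'(\lambda_k)\det L$, these are polynomial equations of degree at most $CN$ in the $14N$ real variables $(h,t,\lambda,\tau,w)$. Near any point of the graph of $(\lambda,\tau,w)$ over $\mathcal D_E$, they have no solutions off the graph. This is because $\chi'(\lambda_k)$, $\det L$ and $w_{k3}$ are nonzero there.

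Prescribing $y_{i_1},\dots,y_{i_{4N}}$ adds linear equations. A preimage with nonzero Jacobian is then an isolated point of the resulting real algebraic set. By Milnor [10, Theorem 2], a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components. The claim follows.

*Volume.* By the area formula, the integral of $|dy_{i_1}\wedge\dots\wedge dy_{i_{4N}}|$ over a cell is at most $N^{CN}10^{4N}$. By Lemma 2, each cell therefore has measure at most $N^{CN}\eta^{2N}$. Multiplying by (9) completes the proof, as $2-1.44>1/2$. □

## 3 The Spectrum of the Iteration Matrix.

Our generating functions have the form

$$f(\theta)=e^{i\theta}g(\theta),\qquad g(\theta)=\sum_m g_me^{im\theta},\qquad g_0=1,\qquad |g|_*\equiv\sum_{m\ne0}|g_m|<\frac12 .$$

For $-n/2<k\le n/2$ put $\theta_k=2\pi k/n$. Let $U$ be the unitary matrix with entries $n^{-1/2}e^{-i(j+1/2)\theta_k}$, $0\le j<n$. It diagonalizes all circulants. Let $T=U^*A_n[g]U$, so that $\|T-I\|\le|g|_*$. Summing a geometric series for each diagonal of $A_n[g]$ gives

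$$T_{kk}=t_k,\qquad T_{kl}=\frac{i(\varphi_k-\varphi_l)}{2n\sin((\theta_k-\theta_l)/2)}\quad(k\ne l),$$

where

$$t_k=\sum_{|m|<n}\Big(1-\frac{|m|}n\Big)g_me^{im\theta_k},\qquad\varphi_k=\sum_{0<|m|<n}\operatorname{sgn}(m)\,g_me^{im\theta_k}. \tag{10}$$

Apart from the row and column with index $n/2$, if present, $T$ has the form (4) with

$$x_k=\frac n\pi\tan\frac{\theta_k}2,\qquad s_k=\sec\frac{\theta_k}2,\qquad h_k=\frac{i\,s_k\varphi_k}{2\pi}.$$

Let $N$ be odd with $100\le N<n$, and let $L$ be the principal submatrix of $T$ with indices $|k|<N/2$. For these indices $\cos(\theta_k/2)\ge\sin(\pi/(2N))\ge1/N$. It follows that (3) holds and that $(h,t)\in\mathcal D$.

**Lemma 4** *Let $0<\eta\le1/10$. For every nonsingular circulant $B_n$ there is a positive diagonal $E$ such that*

$$\nu(L^*EL,2\eta)\le(8\rho+5)\,\nu(G^*G,\eta),\qquad\rho=\min\{n-N,\ C\log N\log(N/\eta)\}.$$

**Proof:** We first show that the block $(T_{kl})$, $|k|<N/2<|l|$, is within $\eta/16$ of a matrix of rank at most $\rho$. This estimate is standard, and sharper ones are in [1]. The bound $n-N$ is trivial. For the other bound, set aside the column $l=n/2$, if present, at a cost of one in rank.

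Let $x_*$ be the largest $x_k$ with $|k|<N/2$, so that $|x_l|\ge x_*+1$. Group the rows by the sign of $x_k$ and by the dyadic interval $[2^i,2^{i+1})$ that contains $x_*+1-|x_k|$. There are at most $C\log N$ groups. If $z$ is the midpoint of the range of $x_k$ in a group, then $|x_k-z|\le|x_l-z|/2$.

Hence $m$ terms of the expansion of $1/(x_k-x_l)$ in powers of $x_k-z$ have relative error at most $2^{-m}$. They give rank at most $2m$ for that group. The block has Frobenius norm at most $\sqrt N$, so $m\le C\log(N/\eta)$ suffices.

Let $L'$ be the principal submatrix complementary to $L$. Since $T$ is symmetric, it differs by rank at most $2\rho$ from a matrix $(L\oplus L')(I+\Delta)$ with $\|\Delta\|\le\eta/8$. If $Z$ is the cyclic down-shift, then $A_n[f]$ and $ZA_n[g]$ differ only in the first row. Put $D=U^*B_n^{-1}ZU$, which is diagonal. Then $U^*GU$ differs by rank at most $2\rho+1$ from

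$$\tilde G=D(L\oplus L')(I+\Delta).$$

Let $J=\nu(G^*G,\eta)$. The complement of $J$ covering intervals has at most $J+1$ components. By the interlacing of singular values, each component contains the logarithms of at most $2(2\rho+1)$ eigenvalues of $\tilde G^*\tilde G$. Therefore $\nu(\tilde G^*\tilde G,\eta)\le(8\rho+5)J$.

Removing the factor $I+\Delta$ moves these logarithms by at most $\eta/2$. We finish by taking for $E$ the block of $D^*D$ with indices $|k|<N/2$. □

We now choose one function $g$ that serves for all large $n$. A sparse set of coefficients is left free, to be used in §4. Let

$$r_m=\frac1{m\log^2(m+1)},\qquad\mathcal P=\{2,4,8,\dots\}.$$

**Theorem 2** *There is an absolute constant $Q$ with the following property. For every $\delta>0$ there exist $n_0$ and numbers $\gamma_{\pm m}$, $m\ge1$, with $|\gamma_{\pm m}|\le\delta r_m/2$, such that the following holds. Suppose that $|g|_*\le1/10$ and*

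$$g_m=\gamma_m,\qquad g_{-m}=\gamma_{-m}+\delta r_m+d_m\qquad(m\ge1), \tag{11}$$

*where $|d_m|\le1$, and $d_m=0$ for $m\notin\mathcal P$. Then for all $n\ge n_0$, all integers $J$ with $\log n\le J\le n/3000$, and all nonsingular circulants $B_n$,*

$$\nu(G^*G,J^{-Q})>J. \tag{12}$$

**Proof:** Let $\xi_{\pm m}$ be independent standard complex Gaussian variables, and set

$$\gamma_{\pm m}=\sigma\,\frac{\xi_{\pm1}+\dots+\xi_{\pm m}}{m^{3/2}\log^3(m+1)}. \tag{13}$$

The numerator exceeds $\sqrt m\log(m+1)$ in modulus with probability $e^{-\log^2(m+1)}$. These probabilities are summable. Hence we can fix $\sigma>0$ so small that the required bounds on all $\gamma_{\pm m}$ hold with positive probability. It remains to show that $n_0$ exists almost surely.

Given $n$ and $J$, let $N$ be the smaller of $2J^2+1$ and the largest odd integer below $n$. Put $\eta=N^{-Q/3}$. For large $n$ we have $\log^2n\le N\le J^3$, so $\eta\ge J^{-Q}$. We also have $(8\rho+5)J\le N/100$. Indeed, either $N=2J^2+1$ and $\rho\le CQ\log^2N$, or $N\ge n-2$ and $\rho\le2$.

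Suppose that (12) fails for some $(d_m)$ and $B_n$. By Lemma 4, $\nu(L^*EL,2\eta)\le N/100$ for some $E$. Round the $d_m$ with $m<n$ to the lattice $(\eta/N)(\mathbb Z+i\mathbb Z)$. At most $\log_2n$ of them are nonzero, so $L$ changes by at most $\eta/16$ for large $n$. After rounding,

$$(h,t)\in\mathcal D\quad\text{and}\quad\nu(L^*EL,3\eta)\le N/100\ \text{ for some }E. \tag{14}$$

For large $n$ the number of possible roundings is at most $(3N/\eta)^{2\log_2n}\le N^N$. We fix one of them and estimate the probability of (14).

The vector $(\varphi_k,t_k)_{|k|<N/2}$ is a complex affine function of the $\xi_m$. We show that its linear part has a right inverse of norm at most $N^4$. Let $(\varphi',t')\in\mathbb C^{2N}$ be a unit vector. Extend $\varphi'$ and $t'$ to the index $(N+1)/2$ so that each has sum zero, and extend by zero elsewhere. Let $\hat\varphi_m=n^{-1}\sum_k\varphi'_ke^{-im\theta_k}$, and define $\hat t_m$ likewise. Put

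$$g'_m=\hat t_m+\frac mn\hat\varphi_m,\qquad|m|<n.$$

Then $g'_0=0$, and for $0<m<n$,

$$g'_m-g'_{m-n}=\hat\varphi_m,\qquad\Big(1-\frac mn\Big)g'_m+\frac mng'_{m-n}=\hat t_m.$$

By (10), the increment $g'$ produces the increment $(\varphi',t')$.

Only angles $|\theta_k|\le2\pi N/n$ occur, so $|g'_m|\le CN/n$ and $|g'_m-g'_{m-1}|\le CN^2/n^2$. Solving (13) by taking differences, we see that $g'$ is produced by increments satisfying

$$|\xi'_m|\le C\sigma^{-1}N^2n^{-1/2}\log^3n,\qquad0<|m|<n.$$

Since $N\ge\log^2n$, their $\ell_2$ norm is at most $N^4$ for large $n$.

Thus the covariance matrix of $(\varphi,t)$ is at least $N^{-8}I$, and $(h,t)$ has a density bounded by $N^{CN}$. By Theorem 1, the probability that (14) holds for some rounding is at most $N^{CN}(3\eta)^{N/2}$. Here $C$ does not depend on $Q$. For a large enough absolute constant $Q$, this probability is at most $e^{-N}\le e^{-\log^2n}$. These bounds are summable over $J$ and $n$, and the Borel–Cantelli lemma gives $n_0$. □

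## 4 Convergence Rate.

Call a sequence $(\kappa_n)$ *admissible* if

$$\kappa_n\ge n\log^2(n+1)\quad(n\in\mathcal P),\qquad\kappa_n=n\log^2(n+1)\quad(n\notin\mathcal P).$$

We use the free coefficients to give $A_n$ a condition number of order $\kappa_n$. We also show that no circulant removes the resulting small singular value. Below, $e_0$ is the first coordinate vector.

**Lemma 5** *There is an absolute constant $\delta>0$ such that, for any admissible $(\kappa_n)$ and any $|\gamma_{\pm m}|\le\delta r_m/2$, the $d_m$ can be chosen as in Theorem 2 so that $|g_{\pm m}|\le2\delta r_m$, $|g|_*\le1/10$, and*

$$A_n[f]^{-1}=S'-\beta_n\psi\zeta^*. \tag{15}$$

*Here $\kappa_n/C\le|\beta_n|\le C\kappa_n$, $\|S'\|\le10/9$, $8/9\le\|\psi\|\le10/9$ and $\|\zeta-e_0\|_1\le1/9$. Consequently, for large $n$, we have $\kappa_n/C\le\kappa(A_n)\le C\kappa_n$. Moreover, for every nonsingular circulant $B_n$, the two largest singular values of $G^{-1}$ satisfy*

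$$\sigma_1(G^{-1})\ge2\sqrt{\kappa_n}\,\|B_n\|,\qquad\sigma_2(G^{-1})\le2\|B_n\|. \tag{16}$$

**Proof:** The sequence $r_m$ is decreasing and summable, and $r_{\lceil m/2\rceil}\le Cr_m$. Hence $\sum_{0<l<m}r_lr_{m-l}\le C_1r_m$ for an absolute constant $C_1$. Choose $\delta$ so that $4\delta\sum r_m\le1/10$ and $2\delta C_1\le1/10$.

Suppose for the moment only that $|g_{\pm m}|\le2\delta r_m$ for $m\le n$. Let $S=A_{n+1}[g]^{-1}$. The $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of $S-I$ are at most $1/9$. The numbers $y_i=S_{n-i,n}$ satisfy $|y_0-1|\le1/9$ and

$$y_i+g_{-i}y_0+\sum_{0<l<i}g_{l-i}y_l+\sum_{i<l\le n}g_{l-i}y_l=0,\qquad1\le i\le n.$$

For $\mu=\max_{i\ge1}|y_i|/r_i$ this gives $\mu\le\frac{20}9\delta+\frac15\mu$, so $\mu\le3\delta$. When $i=n$ the last sum is empty, and therefore

$$|y_n+g_{-n}y_0|\le6C_1\delta^2r_n\le0.3\,\delta r_n. \tag{17}$$

We now proceed by induction on $n$, noting that $y_n$ depends only on the $g_m$ with $|m|\le n$.

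If $n\notin\mathcal P$, then (11) and (17) give $\delta r_n/10\le|y_n|\le2\delta r_n$.

If $n\in\mathcal P$, regard $y_n$ as a holomorphic function of $z=g_{-n}$ on the disc $|z|\le2\delta r_n$. On the boundary, (17) gives

$$|y_n-\delta/\kappa_n+z|\le\Big(\frac29+0.3+1\Big)\delta r_n<|z|.$$

By Rouché's theorem, some $z$ in the disc makes $y_n=\delta/\kappa_n$. This defines $d_n$, and $|d_n|\le4\delta r_n<1$.

In both cases $\beta_n=1/y_n$ has the stated size. The matrix $A_n[f]$ is $A_{n+1}[g]$ with its last row and first column deleted. Block multiplication in $A_{n+1}[g]S=I$ gives (15), with

$$S'=(S_{jk})_{j\ge1,\,k<n},\qquad\psi=(S_{jn})_{j\ge1},\qquad\zeta^*=(S_{0k})_{k<n}.$$

Since $1\le\|A_n\|\le11/10$ for $n\ge2$, the estimate of $\kappa(A_n)$ follows.

Finally, $G^{-1}=S'B_n-\beta_n\psi\zeta^*B_n$, which gives the bound on $\sigma_2$. Every entry of $\zeta^*U$ has modulus at least $\frac89n^{-1/2}$, so $\|\zeta^*B_n\|\ge\frac89n^{-1/2}\|B_n\|$. As $\kappa_n/n\to\infty$, the bound on $\sigma_1$ holds for large $n$. □

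We can now prove the main result. Let $x_j$ be the $j$th conjugate gradient iterate for (1) with $x_0=0$. It minimizes $\|G(x-x_j)\|$ over the Krylov space

$$\mathcal K_j=\operatorname{span}\{(G^*G)^iG^*B_n^{-1}b:\ 0\le i<j\}.$$

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every admissible $(\kappa_n)$ there is a continuous $f$ such that*

$$\|f-e^{i\theta}\|_\infty\le\frac1{10},\qquad\sum|a_k|\le\frac{11}{10},\qquad\sum|k||a_k|^2\le C,$$

*and $\kappa_n/C\le\kappa(A_n[f])\le C\kappa_n$ for large $n$. With*

$$j_n=\Big\lfloor c\min\Big\{n,\ \frac{\log\kappa_n}{\log\log\kappa_n}\Big\}\Big\rfloor,$$

*the following statements hold for every nonsingular circulant $B_n$. The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $B_n$.*

*(a) There is $b\ne0$ such that $\|G(x-x_j)\|\ge(1-o(1))\|G(x-x_0)\|$ for all $j\le j_n$.*

*(b) Let $b=e_0+n^{-3/4}z$, where $z$ is a standard complex Gaussian vector independent of $B_n$. With probability $1-o(1)$, every $\tilde x\in\mathcal K_{j_n}$ satisfies $\|b-A_n\tilde x\|\ge\|b\|/2$.*

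**Proof:** Take $\delta$ from Lemma 5, the $\gamma_{\pm m}$ from Theorem 2, and then the $d_m$ from Lemma 5. The bounds on $f$ follow from $|g|_*\le1/10$ and $|g_{\pm m}|\le2\delta r_m$.

Write $\kappa=\kappa_n$ and $j=j_n$, and let $n$ be large. Put

$$J=\min\{\lceil\log\kappa\rceil,\lfloor n/3000\rfloor\},\qquad\eta=J^{-Q}.$$

Then $J\ge\log n$. If $c$ is small enough, then $j\le J$ and $(2/\eta)^j\le\kappa^{1/16}$.

Cover the logarithmic spectrum of $G^*G$ greedily from the left by intervals of length $\eta$. By Theorem 2, this produces eigenvalues $\lambda_0<\lambda_1<\dots<\lambda_j$ whose logarithms are more than $\eta$ apart, with $\lambda_0$ the least eigenvalue. By (16), $\lambda_0/\lambda_i\le1/\kappa$ for $i\ge1$.

Let $P$ be a polynomial of degree at most $j$ with $P(0)=1$. Lagrange interpolation of $(1-P(\lambda))/\lambda$ at $\lambda_1,\dots,\lambda_j$ gives

$$1-P(\lambda_0)=\sum_{i=1}^j(1-P(\lambda_i))\frac{\lambda_0}{\lambda_i}\prod_{\substack{1\le k\le j\\k\ne i}}\frac{\lambda_k-\lambda_0}{\lambda_k-\lambda_i}.$$

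Each factor in the product has modulus at most $1/(1-e^{-\eta})\le2/\eta$. Hence

$$|1-P(\lambda_0)|\le j\kappa^{-15/16}\Big(1+\max_{1\le i\le j}|P(\lambda_i)|\Big). \tag{18}$$

Let $u_i$ and $v_i$ be unit left and right singular vectors of $G$ belonging to $\sqrt{\lambda_i}$.

For (a), choose $b$ so that $B_n^{-1}b=u_0+\kappa^{-1/2}(u_1+\dots+u_j)$. This vector has norm $1+o(1)$. We have $G(x-x_j)=P(GG^*)B_n^{-1}b$ for some $P$ as above. By minimality its norm is at most $2$, so $|P(\lambda_i)|\le2\kappa^{1/2}$ for $i\ge1$. By (18), $\|G(x-x_j)\|\ge|P(\lambda_0)|\ge1-o(1)$. Earlier iterates have residuals at least as large.

For (b), let $\ell_i^*=v_i^*A_n^{-1}/\|v_i^*A_n^{-1}\|$. If $\tilde x\in\mathcal K_j$, then $x-\tilde x=P(G^*G)x$ for some $P$ as above. Therefore

$$\ell_i^*(b-A_n\tilde x)=P(\lambda_i)\,\ell_i^*b. \tag{19}$$

Since $\|v_0^*A_n^{-1}B_n\|=\sigma_1(G^{-1})$, (16) gives $\|v_0^*A_n^{-1}\|\ge2\sqrt\kappa$. By (15), $\ell_0$ is within $o(1)$ of a unit multiple of $\zeta/\|\zeta\|$. Thus $|\ell_0^*e_0|\ge0.8-o(1)$.

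For each $i$, the probability that $|\ell_i^*b|<n^{-3/4}\kappa^{-1/16}$ is at most $\kappa^{-1/8}$. Since $n\le\kappa$, with probability $1-o(1)$ we have

$$\|b-e_0\|\le2n^{-1/4},\qquad|\ell_i^*b|\ge\kappa^{-13/16}\quad(1\le i\le j).$$

On this event, suppose that $\|b-A_n\tilde x\|<\|b\|/2$. Then (19) gives $|P(\lambda_i)|\le\kappa^{13/16}$ for $i\ge1$, and (18) gives $P(\lambda_0)=1+o(1)$. Now (19) with $i=0$ shows that the residual has norm at least $0.8-o(1)$, a contradiction. □

For the matching upper bound we combine the estimates of [4] with Winther's argument [13] for compact perturbations of the identity.

**Theorem 4** *Let $f$ be continuous and zero-free with $\sum|k||a_k|^2<\infty$. Let $n$ be large, let $A_n$ be nonsingular, and take $B_n=C_n$. For $0<\tau<1$ put $\ell=3+\log(\kappa(A_n)/\tau)$. Then, for every $b$, we have $\|G(x-x_j)\|\le\tau\|G(x-x_0)\|$ after at most*

$$\min\{n,\ C_f\,\ell/\log\ell\}$$

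*steps. The constant $C_f$ depends only on upper bounds for $\|f\|_\infty$, $\|1/f\|_\infty$ and $\sum|k||a_k|^2$.*

**Proof:** The diagonals of $C_n$ are $((n-k)a_k+ka_{k-n})/n$, $0\le k<n$. Hence

$$\|A_n-C_n\|_F^2=\sum_{k=1}^{n-1}\frac{k(n-k)}n|a_k-a_{k-n}|^2\le2\sum_k|k||a_k|^2.$$

For large $n$, Lemmas 1, 3 and 4 of [4] give $\|A_n\|\le2\|f\|_\infty$, $\|C_n^{-1}\|\le2\|1/f\|_\infty$ and $\|G^{-1}\|\le C_f\kappa(A_n)$. Thus the eigenvalues of $G^*G$ satisfy $\sum(\lambda_k-1)^2\le M$, where $M\ge1$ depends only on the three stated bounds.

Order the eigenvalues so that $|\lambda_k-1|$ decreases. Then $|\lambda_k-1|\le\sqrt{M/k}$, and at most $4M$ eigenvalues are below $1/2$. For $j<n$, the polynomial $P(\lambda)=\prod_{k\le j}(1-\lambda/\lambda_k)$ vanishes at $\lambda_1,\dots,\lambda_j$. For $l>j$,

$$|P(\lambda_l)|\le\prod_{k\le j}\frac{2|\lambda_k-1|}{\lambda_k}\le(C_f\kappa(A_n))^{8M}\Big(\frac{(16M)^j}{j!}\Big)^{1/2}.$$

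This is at most $\tau$ once $j$ exceeds a suitable constant multiple of $\ell/\log\ell$. In any case the method terminates within $n$ steps. □

## 5 Examples.

Three choices of $\kappa_n$ show what Theorem 3 says about the result of [4].

(a) Take $\kappa_n=n\log^2(n+1)$ for all $n$. The function $f$ satisfies (i), and it satisfies (ii) for every $\alpha>1$. For any fixed tolerance in $(0,1)$ and all large $n$, the worst-case number of steps with the best circulant is of exact order $\log n/\log\log n$. T. Chan's circulant attains this order. Thus no sequence of circulants gives a bounded number of steps, although the singular values of $C_n^{-1}A_n$ are clustered around one.

(b) Let $\alpha>1$, and take $\kappa_n=\max\{n^\alpha,\ n\log^2(n+1)\}$ for $n\in\mathcal P$. Then (i) and (ii) hold. For large $n\in\mathcal P$, the best circulant needs $\Theta(\alpha\log n/\log\log n)$ steps in the worst case, with constants independent of $\alpha$. So the bound of [4], including its dependence on $\alpha$, is sharp up to the factor $\log\log n$.

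(c) Take $\kappa_n=n^n$ for $n\in\mathcal P$. Then (i) holds and every $A_n$ is nonsingular. For large $n\in\mathcal P$, every circulant stagnates on some right hand side for a number of steps proportional to $n$. Hence (ii) cannot be dropped, whichever circulants are used.

## 6 Concluding Remarks

For continuous zero-free generating functions with $\sum|k||a_k|^2<\infty$ and polynomially growing condition numbers, the worst-case number of steps has order $\log n/\log\log n$. No circulant improves on T. Chan's preconditioner in this order. Preconditioning on the right does not help either. The matrices $A_nB_n^{-1}$ and $B_n^{-1}A_n$ are related by transposition and reversal of the indices, so they have the same singular values. These are all that the proof of Theorem 3(a) uses.

The results are asymptotic and assume exact arithmetic. The function $f$ is obtained by a probabilistic argument, and we have not optimized $c$. For merely continuous $f$, a factor $\log\log n$ separates Theorem 3 from the upper bound of [4]. We have not proved the lower bound for Hölder continuous $f$, nor for methods such as GMRES that avoid the normal equations.
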